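\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.6cm]{geometry}
\newtheorem{theo}{Theorem}[section]
\newtheorem{lem}[theo]{Lemma}
\newtheorem{exam}[theo]{Example}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\cS}{\mathcal S}
\newcommand{\cO}{\mathcal O}
\newcommand{\cR}{\mathcal R}
\newcommand{\cF}{\mathcal F}
\newcommand{\pf}[1]{\medskip\noindent\textbf{#1}\ }
\newcommand{\eop}{\hfill$\Box$\medskip}

\title{\bf How many clusters does a filter for a Markov jump linear system need?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We find, up to constant factors, the number of clusters needed by the clustered filter of Costa and de Saporta when the dynamics matrix is fixed and the sensor jumps. For a normal single-output plant with eigenvalue moduli $a_1\ge\dots\ge a_n\ge1$, the critical number is $D=a_2a_3^3\cdots a_n^{2n-3}$. If the chain mixes uniformly and the sensors are numerous and spread out, every partition into at most $cD$ clusters gives an exponentially growing error. For unit sensors satisfying a uniform observability condition, with fixed nondegenerate noise, an explicit partition into $q\ge CD$ clusters stays within a factor $1+C(D/q)^{2/(n-1)}$ of the Kalman filter, whatever the number of modes. Under both sets of hypotheses, and if $a_n$ exceeds a constant, this excess has the best possible order. We also let the partition depend on the past labels, which requires no additional gains. For normal plants with $p$ outputs, a uniformly mixing chain and sensor kernels with a bounded density, the critical number then becomes $a_{p+1}a_{p+2}^2\cdots a_n^{n-p}$. The constants do not depend on the eigenvalues.
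\end{abstract}

\section{Introduction}
The gain of the Kalman filter (KF) for a Markov jump linear system (MJLS) depends on the whole path of the chain, which makes it impractical to compute in advance. The Markovian filter \cite{CFM} uses only the current mode, but it may diverge when the KF does not. Costa and de Saporta \cite{CS} connected the two. They divide the $N$ modes into $q$ clusters and let the gain depend on the current mode and on the clusters visited before. The best such filter, called the CLMMSE, has $Nq^k$ gains at time $k$. In their example, two partitions with the same $q$ give errors that differ by two orders of magnitude, and they leave the choice of the partition open. Behind that question lies the trade-off that motivates their construction: what is the smallest error that $q$ clusters can achieve?

Other ways of limiting the stored gains use a finite history of modes \cite{SS,Dolz} or quantize the jump times \cite{SC}. These works optimize a given structure or bound its error from above. Stability thresholds are known for the KF with random sensors \cite{Sin,Mar}, and the one-cluster problem with a uniformly random sensor is dual to the control problem of \cite{ACR}. We know of no lower bound that holds for all partitions of an intermediate size. The closest results in spirit are the data-rate theorems \cite{NE,TM}, according to which a quantized \emph{measurement} needs about $a_1\cdots a_n$ symbols per step, the $a_j$ being the moduli of the unstable eigenvalues. Side information on the \emph{current} parameter of a scalar plant is studied in \cite{RS}. In the CLMMSE both the measurement and the current mode are exact, and only the memory of past modes is coarse.

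This paper shows that this memory obeys a law of its own. We consider a fixed dynamics matrix and jumping sensors. For normal, fully unstable, single-output plants, under mixing, spread and observability assumptions, the trade-off has a threshold at $D=\prod_{j\ge2}a_j^{2j-3}$. Below $cD$ clusters all partitions fail. Above $CD$ clusters, a partition obtained by rounding the modal coordinates of the sensor is close to the KF, and its excess error has the optimal order when all eigenvalues exceed a constant in modulus. For this class the cluster selection problem is thus solved up to constants. When the partition may depend on the past labels we treat any plant and any number $p$ of outputs, and our bounds match at $\prod_j a_{p+j}^j$ for normal plants. In both laws the $p$ largest eigenvalues cost nothing, and the smallest unstable eigenvalue has the highest exponent.

Section \ref{s2} sets up the problem. Section \ref{s3} treats fixed partitions and Section \ref{s4} treats partitions that depend on the past labels. Finite mode sets and other consequences are discussed in Section \ref{s5}, and Section \ref{s6} compares the two laws on an example.

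\section{Problem formulation}\label{s2}
Consider the system and the observer
\begin{equation}\label{sys}
\begin{aligned}
x_{k+1}&=Ax_k+G_{\theta(k)}w_k,\qquad y_k=L_{\theta(k)}x_k+H_{\theta(k)}w_k\in\mathbb R^p,\\
\wh x_{k+1}&=A\wh x_k+M_k(y_k-L_{\theta(k)}\wh x_k),\qquad \wh x_0=Ex_0 .
\end{aligned}
\end{equation}
The Markov chain $\theta$ takes values in a measurable space, finite or not, on which $G,L,H$ are bounded. The noise $w$ is centered and white with identity covariance, $x_0$ has covariance $\Psi>0$, and $x_0,w,\theta$ are independent. The label $\rho(k)\in\{1,\dots,q\}$ is given by
\[
\rho(k)=f(\theta(k))\qquad\text{or}\qquad\rho(k)=f_k(\rho(0),\dots,\rho(k-1),\theta(k)).
\]
We call the first a \emph{fixed partition} and the second an \emph{adaptive partition}. In both cases the \emph{feasible gains} are the measurable functions $M_k=h_k(\rho(0),\dots,\rho(k-1),\theta(k))$. We write $J_k=E|x_k-\wh x_k|^2$, and $J_k^{\rm KF}$ for the error of the Kalman predictor that knows the whole path. In the setting of \cite{CS}, the CLMMSE minimizes every $J_k$ over the feasible gains. Hence it inherits each lower bound proved for all feasible gains and each upper bound proved for some of them.

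Let $V$ be the invariant subspace of $A$ associated with the eigenvalues of modulus at least one, and let $a_1\ge\dots\ge a_n\ge1$ be these moduli. We suppose that $r=n-p\ge1$ and that $K_\theta=V\cap\ker L_\theta$ has dimension $r$. Let $\mu$ be the uniform law on the $r$-dimensional subspaces $K$ of $V$, and let $\Pi_K$ be the orthogonal projector on $K$. A \emph{test set} is a set of subspaces defined by at most $n$ polynomial inequalities of degree at most $n$ in the entries of $\Pi_K$. Given $\kappa\ge1$ and $\eta\ge0$, we use the following mixing and spread assumptions.
\begin{itemize}
\item[(M)] For some probability $\pi$, the law of $\theta(0)$ and all transition laws lie between $\pi/\kappa$ and $\kappa\pi$.
\item[(S)] $\pi(K_\theta\in\mathcal B)\le\kappa\mu(\mathcal B)+\eta$ for every test set $\mathcal B$.
\end{itemize}
If $K_\theta$ has density at most $\kappa$ with respect to $\mu$, then (S) holds with $\eta=0$. For $N$ modes sampled from such a law, $\eta$ is of order $(\log N)/N$; see Section \ref{s51}.

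Throughout, $c,C>0$ and the constants implied by $O(\cdot)$ and $\asymp$ depend only on $n$ and $\kappa$. The constants $c',C'$ may depend on all the data, but not on time. We write $\|\xi\|_X^2=\xi'X\xi$, and $\le$ between symmetric matrices is the semidefinite order.

\subsubsection*{The noiseless Riccati recursion}
For $X\ge0$ define the shorted matrix $\cS_\theta(X)$, as in \cite{And}, by
\[
\|\xi\|_{\cS_\theta(X)}=\min_z\|\xi-L_\theta'z\|_X .
\]
This map is monotone and homogeneous, and $\cS_\theta(X)\le X$. For $X>0$, the same quantity is the maximum of $\xi'x$ subject to $x'X^{-1}x\le1$ and $L_\theta x=0$. Equivalently, $\cS_\theta(X)=K(K'X^{-1}K)^{-1}K'$, where the columns of $K$ are an orthonormal basis of $\ker L_\theta$. Let $E_\pi$ refer to independent modes of law $\pi$, let $\cF_k=\sigma(\rho(0),\dots,\rho(k-1))$, and set
\begin{equation}\label{rec}
X_0=I,\qquad X_{k+1}=A\,E_\pi[\cS_{\theta(k)}(X_k)\mid\cF_{k+1}]\,A'.
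\end{equation}
This is a noiseless form of the recursion in \cite{CS}. It can be run on any invariant subspace of $A$ by restricting $A$ and $L_\theta$.

\begin{lem}\label{lrec}
Assume (M) and consider a fixed or adaptive partition.

(a) If \eqref{rec} is run on any invariant subspace, all feasible gains satisfy $J_k\ge c'\kappa^{-k}E_\pi\tr X_k$.

(b) If \eqref{rec} is run on $V$ and $\kappa^TE_\pi\tr X_T<1$ for some $T$, then restarting the partition every $T$ steps gives an adaptive partition and feasible gains with $\sup_kJ_k<\infty$.
\end{lem}

\pf{Proof}
Put $F_k=A-M_kL_{\theta(k)}$ and $\Phi_k=F_{k-1}\cdots F_0$.

(a) Running \eqref{rec} on a subspace amounts to taking its orthogonal projector as $X_0$. We claim that $E_\pi[\|\Phi_k'\xi\|_{X_0}^2\mid\cF_k]\ge\|\xi\|_{X_k}^2$ for all $\xi$. To pass from $k$ to $k+1$, condition on $\cF_k$ and $\theta(k)$ and apply the claim to $F_k'\xi$. Then use $\|F_k'\xi\|_{X_k}\ge\|A'\xi\|_{\cS_{\theta(k)}(X_k)}$ and condition on $\cF_{k+1}$. Finally, $J_k\ge E\tr(\Phi_k\Psi\Phi_k')$, and the law of the first $k$ modes dominates $\kappa^{-k}\pi^{\otimes k}$.

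(b) Work on $V$. Define $X_k^\varepsilon$ by \eqref{rec}, with the quadratic form $\min_z(\|\xi-L_\theta'z\|_X^2+\varepsilon|z|^2)$ in place of $\cS_\theta(X)$. Exchanging infima shows inductively that $X_k^\varepsilon\downarrow X_k$ as $\varepsilon\downarrow0$. The gains $AX_k^\varepsilon L_\theta'(L_\theta X_k^\varepsilon L_\theta'+\varepsilon I)^{-1}$, $k<T$, are bounded, and the induction in (a) now gives $E_\pi[\Phi_k\Phi_k'\mid\cF_k]\le X_k^\varepsilon$. So for small $\varepsilon$,
\begin{equation}\label{block}
\kappa^TE_\pi\tr(\Phi_T\Phi_T')<1 .
\end{equation}
Repeat these gains in blocks of length $T$. By (M), the transition matrices of the error on $V$ decay exponentially in mean square, uniformly in the starting time. The gains have range in $V$, so the stable component of the error has bounded second moment given the mode path. That component and the noise enter the equation on $V$ through bounded matrices. Minkowski's inequality concludes the proof.\eop

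\section{Cluster selection for single-output plants}\label{s3}
In this section $p=1$, $V$ is the whole state space, $A$ is normal, and each \emph{sensor} $\ell=L_\theta'$ is a unit vector. Thus $r=n-1$. We write $\ell(k)$ for the sensor at time $k$. Choose orthonormal coordinates in which $A=\Sigma U=U\Sigma$, with $\Sigma=\operatorname{diag}(a_j)$ and $U$ orthogonal. Define
\[
\omega_j=\prod_{i=2}^n\min(a_i,a_j),\qquad\Omega=\operatorname{diag}(\omega_j),\qquad
D=\prod_{j=2}^n\omega_j=\prod_{j=2}^na_j^{2j-3},\qquad\Delta=|\det A| .
\]
Then $1\le\omega_j\le\min(\omega_1,a_j^r)$ and $\|A\Omega\|=a_1\omega_1=\Delta$. The comparison with the KF uses one more assumption.
\begin{itemize}
\item[(O)] $G$ and $H$ are constant, $GH'=0$, $HH'=1$, and both $Q=GG'$ and $\Psi$ lie between $I/\kappa$ and $\kappa I$. Every sequence of sensors satisfies
\[
\big|\det[\ell(0),A'\ell(1),\dots,(A')^{n-1}\ell(n-1)]\big|\ge\kappa^{-1}\textstyle\prod_ja_j^{n-j}.
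\]
\end{itemize}
The last condition says that the observability determinant has the largest possible order.

\subsubsection*{The clusters}
Fix $0<\delta\le1$. Given a sensor $\ell$, let $j$ be the first index that maximizes $a_j|\ell_j|$. The label of the mode is
\begin{equation}\label{label}
\Big(j,\ \big(\lfloor\omega_i\ell_i/(\delta\ell_j)\rfloor\big)_{i\ne j}\Big).
\end{equation}

\begin{exam}
Let $A=\operatorname{diag}(a_1,a_2,a_3)$ with $a_1\ge2a_2\ge4a_3\ge4$, and let the sensors lie in a small fixed cap around $(1,1,1)'/\sqrt3$. The determinant condition in (O) follows from Vandermonde's formula and multilinearity. The clusters are rectangles in the plane $(\ell_2/\ell_1,\ell_3/\ell_1)$, with sides $\delta/(a_2a_3)$ and $\delta/a_3^2$. Here $D=a_2a_3^3$, however large $a_1$ is.
\end{exam}

\begin{theo}\label{t1}
Consider a normal single-output plant with unit sensors, $n\ge2$, and no eigenvalue of modulus less than one.

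(a) Assume (M) and (S). If $q\le c\min(D,1/\eta)$, then $J_k\ge c'2^k$ for every fixed partition into $q$ clusters and all feasible gains.

(b) Assume (O). If $q\ge CD$, then for a suitable $\delta\asymp(D/q)^{1/r}$ the partition \eqref{label} has at most $q$ clusters, and there are feasible gains such that, for every chain,
\[
J_k\le\big(1+C(D/q)^{2/(n-1)}\big)J_k^{\rm KF},\qquad k\ge0 .
\]

(c) Assume (M), (S), (O) and $a_n\ge C$. If $D\le q\le c/\eta$, then for every fixed partition into $q$ clusters and all feasible gains,
\[
\limsup_k J_k/J_k^{\rm KF}\ge1+c(D/q)^{2/(n-1)}.
\]
\end{theo}

The last $n-1$ measurements leave one direction of the state unobserved, and its $j$th coordinate has size $\omega_j$. Confusing two sensors that differ by $e$ therefore acts like a measurement noise of size $|\Omega e|$. The next two lemmas make this precise.

\subsubsection*{Two modes in the same cluster}
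Let $\cO_k$ be the matrix with rows $\ell(k-t)'A^{-t}$, $0\le t\le r$, and put $\Delta_0=\prod_ja_j^{1-j}$. The entry $(t,j)$ has modulus at most $a_j^{-t}$. In any minor, the product of these bounds is largest when increasing $t$ is paired with increasing $j$. Hence $|\det\cO_k|\le C\Delta_0$, and the cofactor of the entry $(t,j)$ is bounded by
\begin{equation}\label{cof}
C\Delta_0\omega_j\quad(t=r),\qquad C\Delta_0\omega_j/a_n\quad(t<r),\qquad C\Delta_0a_j/a_1\quad(t=0).
\end{equation}
Let $v_k$ be the vector of cofactors of row $r$, divided by $\Delta_0$. It depends only on the other rows, is orthogonal to them, and satisfies $|\Omega^{-1}v_k|\le C$.

Take a fixed partition and independent modes of law $\pi$. Given $\theta(k)$, draw a second mode $\wt\theta(k)$ from $\pi$ conditioned on the cluster of $\theta(k)$. The two modes are exchangeable. Call their sensors $\ell$ and $\wt\ell$. A tilde marks any quantity computed with $\wt\ell$ in place of $\ell$.

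\begin{lem}\label{lpair}
Assume (S). For each $\varepsilon>0$ there is $\gamma=\gamma(\varepsilon,n,\kappa)>0$ such that, if $q\eta\le\gamma$, then with probability at least $1-\varepsilon$ we have $\ell=\lambda\wt\ell+e$, where
\[
|\lambda|\ge\gamma,\qquad|\Omega e|\ge\gamma(D/q)^{1/r},\qquad|\ell'\wt v_k|=|e'\wt v_k|\ge\gamma|\Omega e| .
\]
\end{lem}

\pf{Proof}
Since $\ell\ell'=I-\Pi_K$, every quadratic cone in $\ell$ is a test set. In particular, for a fixed unit vector $u$,
\begin{equation}\label{slab}
\pi(|u'\ell|\le\gamma_1)\le C\gamma_1+\eta .
\end{equation}
We may therefore suppose that $|\ell_1|,|\wt\ell_1|>\gamma_1$. Put $\lambda=\ell_1/\wt\ell_1$, so that $e_1=0$.

For fixed $\wt\ell$, the linear map $\ell\mapsto(\ell_1,e_2,\dots,e_n)$ has determinant one. The cone $\{|\Omega e|\le s|\ell|\}$ thus meets the unit ball in volume at most $Cs^r/D$, and has $\pi$-measure at most $Cs^r/D+\eta$. Dividing by the measure of the cluster of $\wt\ell$ and averaging, we see that $|\Omega e|\le s$ has probability at most $q(Cs^r/D+\eta)$. For $s=\gamma(D/q)^{1/r}$ this is at most $C\gamma^r+\gamma$.

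Given $\ell$ and $\wt\ell$, the number $e'\wt v_k$ is a multilinear form in the independent unit vectors $U^t\ell(k-t)$, $1\le t<r$. Consider the monomial that uses the coordinates $\{2,\dots,n\}\setminus\{j\}$ in increasing order. Its coefficient is $\pm\omega_je_j\wt\ell_1$. Substitute the vectors one at a time. By \eqref{slab}, each substitution retains at least a fraction $\gamma_1$ of the largest coefficient, except with probability $C\gamma_1+\eta$. Then $|e'\wt v_k|\ge\gamma_1^r|\Omega e|/\sqrt n$. Choose first $\gamma_1$ and then $\gamma$ small.\eop

\subsubsection*{Estimates on the Kalman filter}
Under (O), the KF has covariance $P_{k+1}=\cR_{\ell(k)}(P_k)$, $P_0=\Psi$, and gain $M_k^\star=m_{\ell(k)}(P_k)$, where
\[
\cR_\ell(X)=A(X^{-1}+\ell\ell')^{-1}A'+Q,\qquad m_\ell(X)=AX\ell/(1+\ell'X\ell).
\]
The map $\cR_\ell$ extends to $X\ge0$ and is monotone and concave. Put $P_k^+=(P_k^{-1}+\ell(k)\ell(k)')^{-1}$ and $s_k=1+\ell(k)'P_k\ell(k)$, so that $\|\ell(k)\|^2_{P_k^+}=1-1/s_k$. Direct expansion gives
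\begin{align}
(A-M\ell')X(A-M\ell')'+MM'+Q&=\cR_\ell(X)+(1+\ell'X\ell)(M-m_\ell(X))(M-m_\ell(X))',\label{sq}\\
m_\ell(Y)-m_\ell(X)&=(A-m_\ell(X)\ell')(Y-X)\ell/(1+\ell'Y\ell).\label{dg}
\end{align}

\begin{lem}\label{lric}
Under (O), the following hold for every sequence of sensors.

(i) $P_k^+\le C\Omega^2$ for all $k$, and $c(\cO_k'\cO_k)^{-1}\le P_k^+\le C(\cO_k'\cO_k)^{-1}$ for $k\ge r$.

(ii) Any composition $\cR$ of $n+1$ maps $\cR_\ell$ satisfies $\cR(0)\ge c\cR(X)$ for all $X\ge0$.

(iii) For $k\ge n$, $|\ell(k)'Av_{k-1}|\asymp\Delta$, $s_k\asymp\tr P_k\asymp\Delta^2$, and $|P_k^+\ell(k)|\le C$.
\end{lem}

\pf{Proof}
By (O), $|\det\cO_k|\asymp\Delta_0$. Hence \eqref{cof} gives $\|A^{-r}\cO_k^{-1}\|\le\|\Omega^{-1}\cO_k^{-1}\|\le C$. Since $\|A^{-1}\|\le1$,
\begin{equation}\label{stack}
(y_k,\dots,y_{k-r})'=\cO_kx_k+\text{noise},\qquad A^{-r}x_k=x_{k-r}+\text{noise},
\end{equation}
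where both noises are combinations of $w_{k-r},\dots,w_k$ with bounded coefficients. Applying $\cO_k^{-1}$ to the outputs gives an estimator of $x_k$, so $P_k^+\le C(\cO_k'\cO_k)^{-1}\le C\Omega^2$ for any $P_{k-r}$. If $P_{k-r}\ge I/\kappa$, dropping $Q$ from the last $r$ steps gives
\[
(P_k^+)^{-1}\le\cO_k'\cO_k+\kappa(A^{-r})'A^{-r}\le C\cO_k'\cO_k .
\]
This proves (i) for $k\ge r$. It also proves (ii), because one Riccati step gives a matrix at least $Q$. For $k<r$, put $r$ arbitrary steps before time zero. The new covariance at time zero is at least $Q\ge\Psi/\kappa^2$. By monotonicity and concavity, $P_k^+$ is at most $\kappa^2$ times its new value, which completes (i).

Cofactor expansion gives $|\ell(k)'Av_{k-1}|=\Delta|\det\cO_k|/\Delta_0$. By (i), $cv_{k-1}v_{k-1}'\le P_{k-1}^+\le C\Omega^2$. These facts and $P_k^+\ell(k)=P_k\ell(k)/s_k$ prove (iii).\eop

\pf{Proof of Theorem \ref{t1}(a)}
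Let $b^2=800\kappa n^2$. We first restrict the system to the invariant subspace on which $a_j\ge2b$. This changes $D$ by a bounded factor. If fewer than two dimensions remain, then $D\le C$ and the claim is empty for small $c$. Otherwise, discard the sensors with zero projection on this subspace, which have mass at most $\eta$, and normalize the other projections. The lower bound in (M) and the bound (S) for quadratic cones persist, with $\pi$ conditioned and with constants $2\kappa,2\eta$ in (S). Nothing else is used below. By Lemma \ref{lrec}(a) we may thus suppose that $B=A/b$ satisfies $\|B^{-1}\|\le1/2$.

Take independent pairs $(\theta(k),\wt\theta(k))$, $k\in\mathbb Z$, and set
\[
\Lambda_k=\sum_{t=1}^{r-1}(B^{-t})'\ell(k-t)\ell(k-t)'B^{-t}+2(B^{-r})'B^{-r}.
\]
Then $0<\Lambda_k\le CI$, and $\|B^{-1}\|\le1/2$ gives
\begin{equation}\label{sub}
(B^{-1})'\big(\Lambda_k+\ell(k)\ell(k)'\big)B^{-1}\le\Lambda_{k+1}.
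\end{equation}
Write $S=\cS_{\theta(k)}(\Lambda_k^{-1})$ and $\wt S=\cS_{\wt\theta(k)}(\Lambda_k^{-1})$. Let $Y_k$ be their common mean given the past and $\rho(k)$. Call time $k$ \emph{good} if
\begin{itemize}
\item[1.] $S+\wt S\le40n^2Y_k$, and
\item[2.] some $u$ satisfies $u'\Lambda_ku\le1$, $\wt\ell'u=0$ and $\ell'u=1$.
\end{itemize}
The first condition fails with probability at most $1/(20n)$. Indeed, the ranges of $S$ and $\wt S$ lie almost surely in that of $Y_k$, and $\tr(Y_k^\dagger(S+\wt S))$ has mean at most $2n$, where $\dagger$ is the pseudo-inverse. For the second, note that $\wt v_k'\Lambda_k\wt v_k=2|B^{-r}\wt v_k|^2\le C$. Lemma \ref{lpair} gives $|\ell'\wt v_k|\ge\gamma^2(D/q)^{1/r}$, except with probability $1/(20n)$. When $q\le cD$, the vector $u=\wt v_k/(\ell'\wt v_k)$ is then suitable.

At a good time, let $x'\Lambda_kx+(\ell'x)^2\le1$. Then $x$ is the sum of $(\ell'x)u\in\wt\ell^\perp$ and a vector in $\ell^\perp$, with $\Lambda_k$-norms at most $1$ and $2$. Maximizing $\xi'x$ gives $(\Lambda_k+\ell\ell')^{-1}\le5(S+\wt S)\le200n^2Y_k$. By \eqref{sub},
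\[
AY_kA'\ge4\kappa\Lambda_{k+1}^{-1}.
\]
So if the times $0,\dots,k-1$ are all good, monotonicity and homogeneity of \eqref{rec} give $X_k\ge c'(4\kappa)^k\Lambda_k^{-1}$.

The Lov\'asz local lemma \cite[Ch.~5]{AS} concerns $k$ events, each mutually independent of all but $d\ge1$ others and of probability at most $1/(\mathrm e(d+1))$. It says that none of them occurs with probability at least $(1-1/(d+1))^k\ge2^{-k}$. It applies to the bad times with $d=2n$. Hence $E_\pi\tr X_k\ge c'(2\kappa)^k$, and Lemma \ref{lrec}(a) concludes.\eop

\pf{Proof of Theorem \ref{t1}(b)}
Expand $\det\cO_k$ along row $0$. By (O) and \eqref{cof}, the index $j$ in \eqref{label} satisfies $a_j|\ell_j|\ge ca_1$. Thus $|\ell_j|\ge c$, $a_j\ge ca_1$ and $\omega_j\ge c\omega_1$. The number of labels is therefore at most $CD\delta^{-r}$. Choose $\delta$ to make this equal to $q$. It is as small as we wish when $q/D$ is large.

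Choose one sensor in each cluster. Let $\wh\ell(k)$ represent $\ell(k)$, and let $\wh P_k$ be the Kalman covariance along the representatives. It depends only on past labels, so the gain
\[
M_k=m_{\ell(k)}(\wh P_k)
\]
is feasible. We compare it with the KF on each path.

The map $\cR_\ell$ does not depend on the sign of $\ell$. Up to this sign, \eqref{label} gives $\ell(k)=\lambda\wh\ell(k)+e$ with $\lambda>0$ and $|\lambda-1|\le|e|\le|\Omega e|\le\sqrt n\,\delta$. By Lemma \ref{lric}(i), $\|\ell(k)-\wh\ell(k)\|_{\wh P_k^+}\le C\delta$. The triangle inequality yields $\wh P_k^{-1}+\ell(k)\ell(k)'\ge(1-C\delta)^2(\wh P_k^+)^{-1}$. This and the symmetric argument give
\begin{equation}\label{near}
\cR_{\ell(k)}(\wh P_k)\le(1+C\delta)\wh P_{k+1},\qquad\cR_{\wh\ell(k)}(P_k)\le(1+C\delta)P_{k+1}.
\end{equation}

These errors do not accumulate, by the following form of the contraction property of Riccati maps (compare \cite{Bou}). Let $\phi_k$ be monotone concave maps of the semidefinite cone, with $\phi_k(Y_k)\le(1+\varepsilon)Y_{k+1}$. Suppose that each $\phi=\phi_{k+n}\circ\dots\circ\phi_k$ satisfies $\phi(0)\ge c\phi(Y_k)$. For $t\ge0$, concavity gives
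\[
\phi((1+t)Y_k)\le(1+t)\phi(Y_k)-t\phi(0)\le(1+(1-c)t)(1+\varepsilon)^{n+1}Y_{k+n+1}.
\]
For small $\varepsilon$ this preserves a bound $t\le C\varepsilon$, and each intermediate step costs a factor at most $1+\varepsilon$. So the orbit started at $Y_0$ is at most $(1+C\varepsilon)Y_k$ at every time $k$.

By \eqref{near} and Lemma \ref{lric}(ii), it follows that $P_k$ and $\wh P_k$ agree within a factor $1+C\delta$. Since $(A-M_k^\star\ell(k)')P_k(A-M_k^\star\ell(k)')'\le P_{k+1}$, identity \eqref{dg} gives
\[
s_k\|M_k-M_k^\star\|^2_{P_{k+1}^{-1}}\le C\delta^2 .
\]
Now let $\phi_k(X)$ be the left side of \eqref{sq} for $M_k$ and $\ell(k)$. Its orbit from $\Psi$ is the error covariance of our filter given the path. We have just shown that $\phi_k(P_k)\le(1+C\delta^2)P_{k+1}$. Also $\phi_k\ge\cR_{\ell(k)}$, so $\phi(0)\ge cP_{k+n+1}\ge c\phi(P_k)$. The same argument bounds this covariance by $(1+C\delta^2)P_k$.\eop

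\pf{Proof of Theorem \ref{t1}(c)}
Let $T_t\ge P_t$ be the error covariance of a feasible filter given the path. Put $\varepsilon_t=\tr(T_t-P_t)/\Delta^2$ and fix $k\ge n$. Sums and products over $t$ below run from $k+2$ to $k+n+1$.

\emph{Step 1: a wrong gain shows in the error.} Put $z=s_{k+1}^{1/2}(M_{k+1}-M^\star_{k+1})$. By \eqref{sq}, $T_{k+2}\ge P_{k+2}+zz'$ and $T_{t+1}\ge\cR_{\ell(t)}(T_t)$. Consider a KF started at time $k+2$ with covariance $X$. The product of its first $n$ innovation variances is the determinant of the covariance of the $n$ outputs. By \eqref{stack}, this is proportional to $\det(X+W)$, where the factor and the matrix $0\le W\le CI$ do not depend on $X$. Using Lemma \ref{lric}(iii) and $P_{k+2}\ge Q$, we obtain
\[
\prod_t(1+C\varepsilon_t)\ge\prod_t\frac{1+\ell(t)'T_t\ell(t)}{s_t}\ge1+z'(P_{k+2}+W)^{-1}z\ge1+c\|z\|^2_{P_{k+2}^{-1}} .
\]
Consequently,
\begin{equation}\label{seen}
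\sum_t\varepsilon_t\ge c\min\Big(1,\ \Delta^2\|M_{k+1}-M^\star_{k+1}\|^2_{P_{k+2}^{-1}}\Big).
\end{equation}

\emph{Step 2: two paths with the same labels need different gains.} Take two paths that differ only at time $k$ and satisfy the conclusion of Lemma \ref{lpair} for $\varepsilon=1/2$. Choose the sign of $\wt\ell$ so that $\lambda>0$, which changes no Kalman covariance. Write
\[
\tau=|\Omega e|,\qquad f=\ell-\wt\ell,\qquad g=A'\ell(k+1),\qquad\xi=(A^{-2})'\ell,
\]
and abbreviate $P^+=P_k^+$ and $M^\star=M_{k+1}^\star$. We have $|\lambda-1|\le\tau$ and $f=e+(\lambda-1)\wt\ell=(e+(\lambda-1)\ell)/\lambda$. Hence $\|f\|_{P^+}$ and $\|f\|_{\wt P^+}$ are $O(\tau)$. As $\wt P^+-P^+=P^+(\ell f'+f\wt\ell')\wt P^+$, identity \eqref{dg} gives
\begin{equation}\label{diff}
\wt s_{k+1}\,\xi'(\wt M^\star-M^\star)=(\zeta'P^+\ell)(f'\wt P^+g)+(\zeta'P^+f)(\wt\ell'\wt P^+g),\qquad\zeta=\ell-(\xi'M^\star)g .
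\end{equation}
We estimate the factors by Lemma \ref{lric}, noting that $a_1\le\Delta/a_n$. First,
\[
\xi'M^\star=\big(\ell'P^+g+\ell'A^{-1}Q\ell(k+1)\big)/s_{k+1}=O(a_1/\Delta^2),
\]
so $\|\zeta-\ell\|_{P^+}=O(1/a_n)$. Thus $\zeta'P^+\ell=1+O(1/a_n)$ and $\zeta'P^+f=O(\tau)$. Next, $\wt\ell'\wt P^+g=O(\Delta/a_n)$, and therefore $f'\wt P^+g=e'\wt P^+g+O(\tau\Delta/a_n)$.

Write $\wt P^+=\wt\cO_k^{-1}\Xi(\wt\cO_k^{-1})'$ with $cI\le\Xi\le CI$. The last entries of $e'\wt\cO_k^{-1}$ and $g'\wt\cO_k^{-1}$ have moduli of order $|e'\wt v_k|\asymp\tau$ and $|g'\wt v_k|\asymp\Delta$. By \eqref{cof}, their other entries are $O(\tau/a_n)$ and $O(\Delta/a_n)$. For $a_n\ge C$ we get $|e'\wt P^+g|\ge c\tau\Delta$, and \eqref{diff} yields
\[
|\xi'(\wt M^\star-M^\star)|\ge c\tau/\Delta .
\]

\emph{Step 3: averaging.} From $P_{k+2}\le A^2P^+(A^2)'+AQA'+Q$ and its analogue on the second path, $\|\xi\|_{P_{k+2}}$ and $\|\xi\|_{\wt P_{k+2}}$ are at most $C(1+\tau)$. The feasible gain $M_{k+1}$ is the same on both paths. Step 2, the Cauchy--Schwarz inequality and \eqref{seen} therefore give
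\[
\sum_t(\varepsilon_t+\wt\varepsilon_t)\ge c\min(1,\tau^2)\ge c(D/q)^{2/r}.
\]
This holds with probability at least $1/2$ when the modes at times $k-r+1,\dots,k+n+1$ are independent with law $\pi$, whatever the earlier modes are. By (M), their true conditional law dominates $c$ times that product law. By exchangeability, $\sum_t(J_t-J_t^{\rm KF})\ge c\Delta^2(D/q)^{2/r}$. Since $J_t^{\rm KF}\le C\Delta^2$ and $k$ is arbitrary, the proof is complete.\eop

\section{Clusters that depend on the past labels}\label{s4}
A fixed cluster has to be thin for every direction that the past may leave unobserved. An adaptive cluster can follow the actual one. We now return to general $A$ and $p$. Let $\sigma_1\ge\dots\ge\sigma_n$ be the singular values of $A$ restricted to $V$, and put
\[
D_{\rm ad}=\prod_{j=1}^{r}a_{p+j}^j,\qquad D_\sigma=\prod_{j=1}^r\sigma_{p+j}^j,\qquad h=r(r+1)/2 .
\]
The two products coincide when this restriction is normal.

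\begin{theo}\label{t2}
Assume (M).

(a) If (S) holds and $q\le c\min(D_\sigma,1/\eta)$, then $J_k\ge c'2^k$ for every fixed or adaptive partition into $q$ clusters and all feasible gains.

(b) If $K_\theta$ has density at most $\kappa$ with respect to $\mu$ under $\pi$, and $q\ge CD_{\rm ad}$, then some adaptive partition into $q$ clusters admits feasible gains with $\sup_kJ_k<\infty$.
\end{theo}

We work on $V$. Both parts express one fact: a label with $q$ values can shrink a certain product of $r$ volumes by a factor of order $q$, and by no more.

\begin{lem}\label{lball}
Let $\xi_1,\dots,\xi_r$ be orthonormal and put $\Xi_m=[\xi_1,\dots,\xi_m]$. Then
\[
\mu\{K:\det(\Xi_m'\Pi_K\Xi_m)\le\varepsilon_m^2,\ 1\le m\le r\}\le C\varepsilon_1\cdots\varepsilon_r .
\]
\end{lem}

\pf{Proof}
Realize $K$ as the range of a standard Gaussian $n\times r$ matrix $\Gamma$. The norm $\|\Gamma\|$ is independent of $K$ and is at most $C$ with probability at least $1/2$. Also $\Gamma\Gamma'\le\|\Gamma\|^2\Pi_K$. It thus suffices to show that the volumes $u_m=\det(\Xi_m'\Gamma\Gamma'\Xi_m)^{1/2}$ have a bounded joint density. Gram--Schmidt orthogonalization of the independent Gaussian vectors $\Gamma'\xi_i$ gives $u_m=\chi_1\cdots\chi_m$, where the $\chi_i$ are independent with densities at most $C\chi_i^{r-i}$. The Jacobian of $\chi\mapsto u$ is $\prod_i\chi_i^{r-i}$, which cancels these powers.\eop

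\pf{Proof of Theorem \ref{t2}(a)}
Let $\varphi_m(X)$ be the square root of the product of the $m$ smallest eigenvalues of $X$, and put $\varphi=\varphi_1\cdots\varphi_r$. Products of smallest singular values are supermultiplicative, so $\varphi(AYA')\ge D_\sigma\varphi(Y)$.

Let $X>0$, and let $Y$ be the mean of $\cS_\theta(X)$ over a cluster of measure at least $1/(2q)$. We claim that $\varphi(Y)\ge c\varphi(X)/q$. By adding $\varepsilon I$ to $Y$ and letting $\varepsilon\to0$, we may suppose that $Y>0$. On at least half of the cluster, $\tr(Y^{-1}\cS_\theta(X))\le2n$. There $K'Y^{-1}K\le2nK'X^{-1}K$, where $K$ is an orthonormal basis of $K_\theta$. Let $\xi_1,\xi_2,\dots$ be eigenvectors of $Y$, ordered by increasing eigenvalue. Comparing the products of the $m$ largest eigenvalues on both sides gives
\[
\varphi_m(Y)^{-2}\det(\Xi_m'\Pi_K\Xi_m)\le(2n)^m\varphi_m(X)^{-2},\qquad m\le r .
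\]
These inequalities define a test set. Lemma \ref{lball} and (S) give $1/(4q)\le C\varphi(Y)/\varphi(X)+\eta$, which proves the claim when $q\eta\le1/8$.

At each step, the clusters of measure at least $1/(2q)$ have total measure at least $1/2$. Hence $\varphi(X_k)\ge(cD_\sigma/q)^k$ with probability at least $2^{-k}$. Since $\tr X\ge\varphi(X)^{2/h}$, we get $E_\pi\tr X_k\ge(2\kappa)^k$ when $q/D_\sigma$ is small. Lemma \ref{lrec}(a) concludes.\eop

For the construction, put $d=r+1$. The subscript $[m]$ denotes the first $m$ coordinates of a vector or the leading $m\times m$ block of a matrix. For a $d\times d$ matrix $X>0$, set
\[
\psi(X)=\prod_{m=1}^r\det\big((X^{-1})_{[m]}\big)^{-1/2}.
\]
This function is increasing in $X$. We write $\cS_\ell$ for the shorting by a single sensor $\ell$.

\begin{lem}\label{lquant}
Let the unit vector $\ell\in\mathbb R^d$ span a random line with density at most $\kappa$ with respect to the uniform law. Let $0<W\le X$, $\|W\|\le w$ and $q\ge2$. There is a partition of the lines into at most $q$ cells such that $Y=E[\cS_\ell(X)\mid\text{cell}]+W$ satisfies
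\[
E\psi(Y)^2\le Cq^{-2}\psi(X)^2+C',
\]
where $C'$ depends only on $n,\kappa,q,w$.
\end{lem}

\pf{Proof}
Write $X^{-1}=RR'$ with $R$ lower triangular, so that $\|Ry\|_X=|y|$. For $m\le d$, let $\alpha_m=|(R^{-1}\ell)_{[m]}|$, and let $\bar\alpha_m$ be its maximum over unit vectors. Projecting on a top singular vector shows that
\begin{equation}\label{tail}
\Pr(\alpha_m\le t\bar\alpha_m)\le Ct .
\end{equation}
Define the \emph{type} $i=(i_1,\dots,i_d)$ of $\ell$ by $2^{-i_m}<\alpha_m/\bar\alpha_m\le2^{1-i_m}$. Give it the budget $q_i=c_0q/\prod_mi_m^2$, where $c_0$ is a small constant. By \eqref{tail} and H\"older's inequality, $Eq_i^{-2}\le Cq^{-2}$.

Within a type, the unit vector $u=R^{-1}\ell/\alpha_d$ satisfies $\beta_m/4<|u_{[m]}|\le\beta_m$ for some numbers $\beta_m$. If $q_i>1$, define $\delta$ by $\prod_{m\le r}(1+\beta_m/\delta)=q_i$. The type can be cut into at most $Cq_i$ cells of diameter at most $\delta$ in $u$. To do so, split it according to the index $j$ and the sign of the largest coordinate of $u$. On each piece $u$ is a Lipschitz function of the other $r$ coordinates, which we round to a grid of step $c\delta$. If $j\le r$ then $\beta_j\ge d^{-1/2}$, so rounding $u_d$ instead of $u_j$ costs only a constant factor. All remaining lines go into one extra cell. For small $c_0$ there are at most $1+q/2\le q$ cells.

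We always have $Y\le2X$. Thus $\psi(Y)\le C\psi(X)/q_i$ when $q_i\le1$. In any other cell, choose a representative $\wh\ell$, with associated vector $\wh u$, and put $\xi=R\wh u/\delta$. Throughout the cell, $\|\xi\|_{\cS_\ell(X)}\le|\wh u-u|/\delta\le1$. If also $\xi'W\xi\le1$, then $Y^{-1}\ge\xi\xi'/2$. Averaging this with $Y^{-1}\ge X^{-1}/2$ gives
\[
Y^{-1}\ge\tfrac14R(I+\wh u\wh u'/\delta^2)R'.
\]
Since $R$ is lower triangular, taking leading minors yields
\[
\psi(Y)\le C\psi(X)\prod_{m\le r}\big(1+|\wh u_{[m]}|^2/\delta^2\big)^{-1/2}\le C\psi(X)/q_i .
\]

It remains to treat the cells with $\xi'W\xi>1$. As $\xi=\wh\ell/(\delta\wh\alpha_d)$, such a cell has $\delta\wh\alpha_d<\sqrt w$. Since $\beta_r\le q\delta$, all its points satisfy $\alpha_r\le2\wh\alpha_r\le2q\sqrt w$. Moreover $\bar\alpha_r=\|R_{[r]}^{-1}\|\ge\psi(X)^{1/h}$. By \eqref{tail}, these cells contribute at most $Cq\sqrt w\,\psi(X)^{2-1/h}\le q^{-2}\psi(X)^2+C'$.\eop

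\pf{Proof of Theorem \ref{t2}(b)}
Let $B=\sqrt{2\kappa}\,A$ and $W=\sum_{t\ge0}B^{-t}(B^{-t})'$, so that $BWB'\ge W\ge I$. Define
\[
Z_0=W,\qquad Z_{k+1}=B\big(E_\pi[\cS_{\theta(k)}(Z_k)\mid\cF_{k+1}]+W\big)B'.
\]
Then $Z_k\ge W$ and $Z_k\ge(2\kappa)^kX_k$. By Lemma \ref{lrec}(b), it suffices to choose the partitions so that $E_\pi\|Z_k\|$ is bounded.

\emph{Moving coordinates.} Write $A=\Sigma U=U\Sigma$, where $\Sigma$ acts on each real generalized eigenspace as the modulus of its eigenvalue. The powers $U^{\pm t}$ grow at most polynomially. Order a basis of eigenvectors of $\Sigma$ according to the list
\[
a_1,\dots,a_{p-1},\ a_n,a_{n-1},\dots,a_p ,
\]
and let $V_i$ be the span of the first $i$ of them. At time $k$, use orthonormal coordinates adapted to the flag $(A^kV_i)_i$. Each step of $A$ is then an upper triangular matrix. The space $A^kV_i$ is invariant under $\Sigma$, with the same eigenvalues as $V_i$. Comparing volumes, we see that the product of $t$ consecutive $i$th diagonal entries equals in modulus the $t$th power of the $i$th number in the list, up to a factor polynomial in $t$ and uniform in $k$.

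A bar denotes the lower right $d\times d$ block in these coordinates. Triangularity gives $\psi(\bar B_kY\bar B_k')=b_k\psi(Y)$ for a number $b_k$, and the product of $t$ consecutive $b_k$ is at most $C'(1+t)^C(CD_{\rm ad})^t$.

\emph{The partition.} Almost surely, $K_\theta^\perp$ meets the span of the last $d$ coordinate vectors in a line $\mathbb R\ell$. By rotation invariance this line is uniform under $\mu$, so it has density at most $\kappa$ under $\pi$. By the definition of shorting, $\overline{\cS_\theta(Z_k)}\le\cS_\ell(\bar Z_k)$. Use the partition of Lemma \ref{lquant} for $\bar Z_k$ and $\bar W$. With $\psi_k=\psi(\bar Z_k)$, we get
\[
E_\pi\psi_{k+1}^2\le b_k^2\big(Cq^{-2}E_\pi\psi_k^2+C'\big).
\]
For $q\ge CD_{\rm ad}$, the sequence $E_\pi\psi_k^2$ is therefore bounded.

\emph{The remaining $p$ directions.} Since $\bar Z_k^{-1}\le I$, the smallest eigenvalue of $(\bar Z_k^{-1})_{[r]}$ is at least $\psi_k^{-2}$. By interlacing, $r$ eigenvalues of $\bar Z_k$, and hence of $Z_k$, are at most $\psi_k^2$. Let $\Xi_r$ contain the corresponding eigenvectors of $Z_k$. Then
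\[
\|\cS_\theta(Z_k)\|\le\min\big(\|Z_k\|,\ \psi_k^2/\det(\Xi_r'\Pi_{K_\theta}\Xi_r)\big).
\]
By Lemma \ref{lball} with $\varepsilon_m=1$ for $m<r$, the second term exceeds $x$ with conditional probability at most $C\psi_k/\sqrt x$. Integrating up to $\|Z_k\|$ bounds the conditional mean by $C\psi_k\|Z_k\|^{1/2}$. By the Cauchy--Schwarz inequality, $E_\pi\|Z_{k+1}\|\le C'(1+(E_\pi\|Z_k\|)^{1/2})$. This sequence is bounded.\eop

\section{Properties of the thresholds}\label{s5}
\subsection{Finitely many modes}\label{s51}
Theorem \ref{t1}(b) applies to any finite set of modes that satisfies (O). For the other statements, draw $N\ge2$ modes independently from a law $\pi$ under which $K_\theta$ has density at most $\kappa$. Let all initial and transition probabilities lie in $[1/(\kappa N),\kappa/N]$. Then (M) holds for the empirical law $\pi_N$.

The relative Vapnik--Chervonenkis inequality \cite[Theorem 5.1]{BBL} concerns a class of sets with shatter function $\mathbb S$. It says that, with probability at least $1-\varepsilon$, all sets $\mathcal B$ of the class satisfy
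\[
\pi_N(\mathcal B)-\pi(\mathcal B)\le2\sqrt{\pi_N(\mathcal B)\,\big(\log\mathbb S(2N)+\log(4/\varepsilon)\big)/N}.
\]
A test set is an intersection of at most $n$ half-spaces in a fixed space of monomials, so $\mathbb S(2N)\le N^C$. Hence, with probability at least $1-1/N$, assumption (S) holds for $\pi_N$ with constants $2\kappa$ and $\eta=C(\log N)/N$. In the setting of Theorem \ref{t1} with (O), the least number of fixed clusters that gives a bounded error thus lies between
\[
c\min(D,N/\log N)\qquad\text{and}\qquad\min(CD,N).
\]
The conclusion of Theorem \ref{t2}(b) holds with probability tending to one as $N\to\infty$. Indeed, the left side of \eqref{block} is the mean of a bounded function of $T$ modes, and its empirical version converges in probability.

\subsection{Sampled plants}
Let $A=e^{\tau F}$ for any real matrix $F$, and let $\alpha_1\ge\dots\ge\alpha_n\ge0$ be the nonnegative real parts of its eigenvalues. Keep the modes fixed, with the assumptions of Theorem \ref{t2}(b). Gelfand's formula, applied to the exterior powers of $A^{-1}$ on $V$, shows that $\log D_\sigma=\log D_{\rm ad}+o(\tau)$. The least number $q(\tau)$ of adaptive clusters that gives a bounded error therefore satisfies, without any normality assumption,
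\[
\lim_{\tau\to\infty}\frac{\log q(\tau)}{\tau}=\sum_{j=1}^{n-p}j\,\alpha_{p+j}.
\]

\subsection{Jumps in the dynamics}
Theorems \ref{t1}(a) and \ref{t2}(a) use only the lower inequality in (M). They remain true when the dynamics matrix also jumps, provided $\pi$ is carried by modes that share the same matrix $A$.

\section{Illustrative example}\label{s6}
Let $n=4$ and $p=1$. Take $A=aU$, where $U$ is the cyclic shift of coordinates, and $Q=\Psi=I$, $HH'=1$, $GH'=0$. Draw $N$ unit sensors uniformly within distance $1/4$ of the first coordinate vector, and let the modes be independent and equally likely. The matrix $[\ell(0),U'\ell(1),\dots,(U')^3\ell(3)]$ is within $1/2$ of a permutation matrix in norm. So (O) holds with $\kappa$ independent of $a$, and the KF is bounded on every path.

For large $a$, and with high probability when $N$ is large in terms of $a$, our results give the following orders.
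\begin{center}
\begin{tabular}{ll}
\hline
Adaptive clusters needed for a bounded error & $a^6$\\
Fixed clusters needed for a bounded error & $a^9$\\
Best relative excess over the KF, for $Ca^9\le q\le cN/\log N$ fixed clusters & $a^6q^{-2/3}$\\
\hline
\end{tabular}
\end{center}
With $q=\lceil a^7\rceil$, every CLMMSE diverges, while an adaptive partition with as many gains has a bounded error. Both thresholds exceed the alphabet size $a^4$ of the classical data-rate theorem. Once a fixed partition can keep the error bounded, a constant multiple of its number of clusters is enough to come within one percent of the KF.

\section{Concluding remarks}
Under our assumptions, and when modes are numerous, the number of clusters that a filter needs is determined by the unstable eigenvalues after the $p$ largest. For the single-output class of Theorem \ref{t1}, the rule \eqref{label} selects the clusters in one pass through the modes, without the transition probabilities, and is optimal up to constants. We have not optimized the dependence of these constants on the dimension. For fixed partitions with several outputs we have only the lower bound of Theorem \ref{t2}(a), and the exact order is open. It also remains to treat chains with sparse transitions and to decide whether Theorem \ref{t1}(c) needs the condition $a_n\ge C$.

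\end{document}
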